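# DIMENSION-FREE ANGLE BOUNDS FOR SUPPORT VECTOR MACHINES WITH DIFFERENT NORMS IN RANDOM COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A support vector machine (SVM) that measures margins in the $L_p$ norm depends on the coordinate axes, and in high dimension its estimator can be almost orthogonal to the Euclidean one. We show that one random rotation of the data prevents this. For each fixed $1<p<\infty$, we prove dimension-free lower bounds on the cosines between the two estimators and between the two nearest points. The bounds hold with probability tending to one as the dimension grows, uniformly over all training sets that are fixed before the rotation and whose (reduced) convex hull misses the origin. Explicit examples show that the constants are optimal. For the estimators, the constant has a closed form when $p>2$. When $p<2$, it is the minimum of an explicit function of one variable, is at least $\sqrt{2/\pi}$, and tends to this value as $p\to1$.

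## 1. INTRODUCTION

The margin of an SVM can be measured in any norm [1], and experiments have suggested that the choice matters little [2]. To explain this, Ikeda and Murata [3] (see also [4]) compared the $\nu$-SVM [5] in the $p$-norm with its Euclidean version. They considered the angle $\theta$ between the two nearest points of the convex hull of the examples, and the angle $\eta$ between the two estimators. In dimension $M$ they proved

$$\cos\theta,\ \cos\eta\ \ge\ M^{-|1/2-1/p|},\qquad 1<p<\infty. \tag{1}$$

This bound tends to zero with $M$, and in fixed coordinates a single example attains its order for $\eta$.

We determine how far (1) can be improved when the examples remain arbitrary but the axes are random. For fixed $p$, with probability tending to one, its right-hand side can be replaced by a positive constant. We find the best constant for each angle, and show that the worst training sets are simplices with at most $M$ vertices.

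Let $g$ be a standard normal variable, and put

$$m_s=\mathrm E|g|^s,\qquad \kappa_p=m_p/\sqrt{m_{2p-2}}.$$

For $p>2$, the best constant for $\cos\eta$ is $\kappa_p$. For each fixed $1<p<2$, the angle $\eta$ is asymptotically at most $\arccos\sqrt{2/\pi}\approx37.07^\circ$, and no smaller number works for all these $p$.

To our knowledge, earlier sharp results on the effect of the norm assume a statistical model for the examples. This is so for generalized margin maximizers [6, 7] and for recent work on minimum-norm interpolation [8, 9]. Technically closest to us are the analyses of message passing with rotationally invariant matrices [10–12] and their application to penalized least squares [13]. We borrow the iteration of [10, 11], its fixed-parameter form [13], the conditioning argument of [14], and the idea of following iterates to a minimizer [15].

For random affine spaces, limits like ours are familiar from this literature. The new point is that no convex set is worse than an affine space. Since $\|\cdot\|_p^p$ is not strongly convex and its gradient is not Lipschitz, the proof also needs a moment bound for the exact minimizer that is uniform over all convex sets (Lemma 1).

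As in [3], we consider homogeneous linear dichotomies $\mathrm{sgn}(\boldsymbol w'\boldsymbol x)$, where $'$ denotes the transpose. Each of the $N$ examples is represented by the product $\boldsymbol f^{(n)}\in\mathbb R^M$ of its input and its label. No relation between $N$ and $M$ is assumed.

## 2. ν-SVM IN RANDOM COORDINATES

Let $1/p+1/q=1$, and let $J_p(x)=\mathrm{sgn}(x)|x|^{p-1}$. Scalar functions act on vectors elementwise. For $C\ge1/N$, the reduced convex hull [16] is

$$K=\Big\{\sum_n\alpha_n\boldsymbol f^{(n)}\ \Big|\ 0\le\alpha_n\le C,\ \sum_n\alpha_n=1\Big\}.$$

Hard margins correspond to $C=1$. We always assume $\boldsymbol 0\notin K$, since otherwise the estimator vanishes.

The $\nu$-SVM$^{(p)}$ of [3] finds the point $\boldsymbol v_p\in K$ of least $p$-norm. Up to a positive factor, its estimator is

$$\boldsymbol w_p=J_p(\boldsymbol v_p)/\|\boldsymbol v_p\|_p^p .$$

The estimator is also a nearest point: it has the least $q$-norm in

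$$K^*=\{\boldsymbol w\mid \boldsymbol w'\boldsymbol v\ge1\text{ for all }\boldsymbol v\in K\}. \tag{2}$$

Indeed, the optimality of $\boldsymbol v_p$ gives $\boldsymbol w_p\in K^*$, and Hölder's inequality gives $\|\boldsymbol w\|_q\ge1/\|\boldsymbol v_p\|_p=\|\boldsymbol w_p\|_q$ on $K^*$.

We write $\theta=\angle(\boldsymbol v_2,\boldsymbol v_p)$ and $\eta=\angle(\boldsymbol w_2,\boldsymbol w_p)$. For the single example $(1,s,\dots,s)'$ with $s=(M-1)^{-1/p}$, direct calculation gives $\cos\eta\le2(M-1)^{-|1/2-1/p|}$. Thus, for $p\ne2$, no dimension-free bound holds in fixed coordinates.

From now on, $U$ is a uniformly (Haar) distributed orthogonal matrix, and both machines are trained on the examples $U\boldsymbol f^{(n)}$. This replaces $K$ and $K^*$ by $UK$ and $UK^*$. If test inputs are rotated as well, the Euclidean classifier is unchanged. By (2), both angles compare the Euclidean nearest point of a rotated convex set with its nearest point in an $r$-norm, where $r=p$ for $\theta$ and $r=q$ for $\eta$.

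## 3. A SCALAR MODEL OF THE NORM

Fix $r\in(1,\infty)$ with $r\ne2$, and let $r^*=r/(r-1)$. For $\lambda>0$, define a function $S$ and a number $a$ by

$$S(z)+\lambda J_r(S(z))=z,\qquad a=\mathrm E[gS(g)].$$

As $\lambda$ increases, $a$ decreases continuously and strictly from 1 to 0. We therefore use $a$ as the parameter, and put

$$X(z)=\frac{S(z)}a,\qquad Y(z)=\frac{z-S(z)}{1-a}.$$

At $a=0$ we set $X=J_{r^*}/m_{r^*}$ and $Y(z)=z$. At $a=1$ we set $X(z)=z$ and $Y=J_r/m_r$. Then $X(g)$ and $Y(g)$ are mean-square continuous in $a\in[0,1]$. At the endpoints this follows by dominated convergence from

$$\lambda^{1/(r-1)}S=J_{r^*}(z-S),\qquad (z-S)/\lambda=J_r(S).$$

For every $a\in[0,1]$, the functions $X,Y$ are odd, continuous, strictly increasing and of polynomial growth. Moreover, $J_r(X)$ is a positive multiple of $Y$, and

$$aX+(1-a)Y=z,\qquad \mathrm E[gX(g)]=\mathrm E[gY(g)]=1.$$

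The number $d=(\mathrm E(X(g)-Y(g))^2)^{1/2}$ is positive because $r\neq2$. With $\phi=(X-Y)/d$, $\beta=(1-a)d$ and $\gamma=ad$, we obtain

$$X=z+\beta\phi,\qquad Y=z-\gamma\phi,\qquad \mathrm E\phi(g)^2=1,\qquad \mathrm E[g\phi(g)]=0. \tag{3}$$

Our constants are

$$R_r(a)=\frac{\mathrm E[X(g)Y(g)]}{\mathrm E[X(g)^2]}=\frac{1-\beta\gamma}{1+\beta^2},\qquad c_r=\min_{0\le a\le1}\sqrt{R_r(a)}. \tag{4}$$

The function $R_r$ is continuous and positive, so $c_r>0$. Its end values are $R_r(0)=\kappa_{r^*}^2$ and $R_r(1)=1$.

## 4. NEAREST POINT OF A ROTATED CONVEX SET

We write $\langle\boldsymbol x,\tilde{\boldsymbol x}\rangle=\boldsymbol x'\tilde{\boldsymbol x}/M$ and $\|\boldsymbol x\|=\langle\boldsymbol x,\boldsymbol x\rangle^{1/2}$. Norms with a subscript are not normalized. Limits of random quantities are in probability as $M\to\infty$, and $\boldsymbol x\approx\tilde{\boldsymbol x}$ means $\|\boldsymbol x-\tilde{\boldsymbol x}\|\to0$.

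Let $P\subset\mathbb R^M$ be a nonempty closed convex set with $\boldsymbol 0\notin P$. Let $\Pi$ be the Euclidean projection onto $P$, put $\boldsymbol e=\Pi(\boldsymbol 0)$, and scale $P$ so that $\|\boldsymbol e\|=1$. We denote by $\boldsymbol u$ the point of $UP$ of least $r$-norm. We use the standard inequalities

$$\langle\Pi(\boldsymbol b)-\boldsymbol b,\ \boldsymbol x-\Pi(\boldsymbol b)\rangle\ge0\qquad(\boldsymbol x\in P), \tag{5}$$

$$\|\Pi(\boldsymbol b)-\Pi(\tilde{\boldsymbol b})\|^2\le\langle\boldsymbol b-\tilde{\boldsymbol b},\ \Pi(\boldsymbol b)-\Pi(\tilde{\boldsymbol b})\rangle. \tag{6}$$

### 4.1. Size of the Elements

We first rule out a few very large elements in $\boldsymbol u$.

**Lemma 1** *For every $\ell\ge r$, the moment $\mathrm E|u_1|^\ell$ is bounded by a constant depending only on $r$ and $\ell$.*

The elements of $\boldsymbol u$ are exchangeable, so the bound holds for each of them.

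**Proof** We may assume $M\ge2$. Let $\tilde{\boldsymbol u}$ be the unique minimizer over $UP$ of

$$(x_1^2+x_2^2)^{r/2}+\sum_{i\ge3}|x_i|^r .$$

Put $\boldsymbol\xi=(u_1,u_2)'$ and $\boldsymbol\zeta=(\tilde u_1,\tilde u_2)'$. The law of $\boldsymbol\zeta$ is invariant under rotations of the plane, since this objective and the law of $U$ are.

Add the first-order optimality inequalities for $\boldsymbol u$ and $\tilde{\boldsymbol u}$, and drop the nonnegative terms with $i\ge3$. This gives

$$\big(J_r(\boldsymbol\xi)-\|\boldsymbol\zeta\|_2^{r-2}\boldsymbol\zeta\big)'(\boldsymbol\xi-\boldsymbol\zeta)\le0, \tag{7}$$

where $\|\boldsymbol\zeta\|_2^{r-2}\boldsymbol\zeta$ is zero at the origin.

The pairs satisfying (7) form a closed cone in $\mathbb R^4$. On this cone, $\boldsymbol\zeta=\boldsymbol 0$ implies $\boldsymbol\xi=\boldsymbol 0$. Also, $\xi_2=0$ implies $\boldsymbol\zeta=\boldsymbol\xi$, because then $J_r(\boldsymbol\xi)=\|\boldsymbol\xi\|_2^{r-2}\boldsymbol\xi$ and $\|\cdot\|_2^r$ is strictly convex. Compactness now gives two facts.

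- There is $L=L(r)\ge1$ such that $\|\boldsymbol\zeta\|_2/L\le\|\boldsymbol\xi\|_\infty\le L\|\boldsymbol\zeta\|_2$.
- For each $\epsilon\in(0,1)$ there is $\delta=\delta(r,\epsilon)>0$ such that, whenever $\xi_1\ne0$ and $|\xi_2|\le\delta|\xi_1|$, the vector $\boldsymbol\zeta$ is within angle $\epsilon$ of the first axis.

Let $F(T)=\Pr(|u_1|>T)$. These facts and the rotational invariance give

$$\Pr(|u_1|>T,\ |u_2|\le\delta T)\le\epsilon\Pr(\|\boldsymbol\zeta\|_2>T/L)\le2\epsilon F(T/L^2).$$

Next, put $W=M^{-1/r}\|U\boldsymbol e\|_r$, so that $\sum_i|u_i|^r\le MW^r$. If $W\le\delta T/4$, at most $M/4$ of the $|u_i|$ exceed $\delta T$. By symmetry among the indices $2,\dots,M$,

$$\Pr(|u_1|>T,\ |u_2|>\delta T,\ W\le\delta T/4)\le\frac{M/4}{M-1}F(T)\le\frac{F(T)}2 .$$

Hence $F(T)\le4\epsilon F(T/L^2)+2\Pr(W>\delta T/4)$. Integration against $\ell T^{\ell-1}dT$ yields

$$\mathrm E|u_1|^\ell\le4\epsilon L^{2\ell}\,\mathrm E|u_1|^\ell+2(4/\delta)^\ell\,\mathrm EW^\ell .$$

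The left-hand side is finite, since $\boldsymbol u$ is bounded for fixed $M$. Choose $\epsilon=L^{-2\ell}/8$ and absorb the first term. Finally, Jensen's inequality gives $\mathrm EW^\ell\le\mathrm E|(U\boldsymbol e)_1|^\ell$. This is bounded in $M$, because $U\boldsymbol e$ is uniform on the sphere of radius $\sqrt M$. $\square$

### 4.2. Matching the Set to the Scalar Model

Consider a sequence of sets $P$ with $M\to\infty$, and let $\boldsymbol h$ be a standard Gaussian vector. We call $(a,t)\in[0,1]\times(0,\infty)$ *admissible* if, with $\sigma=td$,

$$\mathrm E\langle\boldsymbol h,\Pi(\sigma\boldsymbol h)\rangle\to t\beta,\qquad \mathrm E\|\Pi(\sigma\boldsymbol h)\|^2\to t^2(1+\beta^2). \tag{8}$$

**Lemma 2** *Every sequence of sets has a subsequence with an admissible pair.*

**Proof** For each set, define continuous functions of $\sigma>0$ by

$$\alpha(\sigma)=\mathrm E\langle\boldsymbol h,\Pi(\sigma\boldsymbol h)\rangle/\sigma,\qquad \rho(\sigma)=(\mathrm E\|\Pi(\sigma\boldsymbol h)\|^2)^{1/2}.$$

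By (6), $\mathrm E\|\Pi(\sigma\boldsymbol h)-\boldsymbol e\|^2\le\sigma^2\alpha\le\sigma^2$. Therefore $0\le\alpha\le1$ and $1\le\rho\le1+\sigma\sqrt\alpha$.

The function $H(a)=\sqrt{1+\beta^2}/d$ is continuous on $[0,1]$ and satisfies

$$H(a)^2-(1-a)=(1-\beta\gamma)/d^2>0.$$

Hence $H(a)\ge\sqrt{1-a}+\epsilon_0$ for some $\epsilon_0=\epsilon_0(r)>0$.

It follows that $\rho(\sigma)/\sigma-H(1-\alpha(\sigma))$ is positive for $\sigma<1/\max H$ and negative for $\sigma>1/\epsilon_0$. It has a zero $\sigma_M$ between these values. Pass to a subsequence on which $\sigma_M\to\sigma$ and $1-\alpha(\sigma_M)\to a$. Since $\Pi$ is 1-Lipschitz, (8) holds with $t=\sigma/d$. $\square$

### 4.3. A Gaussian Iteration

Fix an admissible pair, and define $\psi(\boldsymbol h)=\Pi(\sigma\boldsymbol h)/t-\beta\boldsymbol h$. In parallel with (3),

$$\Pi(\sigma\boldsymbol h)=t(\psi(\boldsymbol h)+\beta\boldsymbol h),\qquad \Pi(\sigma\boldsymbol h)-\sigma\boldsymbol h=t(\psi(\boldsymbol h)-\gamma\boldsymbol h). \tag{9}$$

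The map $\psi$ is Lipschitz uniformly in $M$. By (8), $\mathrm E\|\psi(\boldsymbol h)\|^2\to1$ and $\mathrm E\langle\boldsymbol h,\psi(\boldsymbol h)\rangle\to0$.

Let $\tilde{\boldsymbol h}$ be an independent copy of $\boldsymbol h$. The functions

$$c\mapsto\mathrm E\big\langle\psi(\boldsymbol h),\psi(c\boldsymbol h+\sqrt{1-c^2}\,\tilde{\boldsymbol h})\big\rangle$$

are bounded and equicontinuous on $[-1,1]$. In this subsection we pass to a subsequence on which they converge.

Call finitely many random vectors a *Gaussian family* if the $M$ tuples of corresponding elements are independent centered Gaussian vectors with a common covariance that has unit diagonal and does not depend on $M$. Such families have the following properties.

- For a Gaussian family $\{\boldsymbol z_j\}$, all inner products among the $\boldsymbol z_j$ and $\phi(\boldsymbol z_j)$ converge to constants, by the law of large numbers.
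- For a Gaussian family $\{\boldsymbol h_j\}$, the same holds for the $\boldsymbol h_j$ and $\psi(\boldsymbol h_j)$. The means converge, and the Gaussian Poincaré inequality bounds the variances by $O(1/M)$.

Regressing one Gaussian vector on the other also gives, for all $i,j$,

$$\langle\boldsymbol z_i,\phi(\boldsymbol z_j)\rangle\to0,\qquad \langle\boldsymbol h_i,\psi(\boldsymbol h_j)\rangle\to0. \tag{10}$$

The next lemma is a version of the state evolution in [10–12]. We prove it because $\phi$ need not be Lipschitz and the covariances may be singular.

**Lemma 3** *With auxiliary randomness, one can construct $\boldsymbol z_1,\boldsymbol h_1,\boldsymbol z_2,\boldsymbol h_2,\dots$, up to any fixed index, so that $\{\boldsymbol z_j\}$ and $\{\boldsymbol h_j\}$ are each a Gaussian family and*

$$U\boldsymbol h_j\approx\phi(\boldsymbol z_j),\qquad U\psi(\boldsymbol h_j)\approx\boldsymbol z_{j+1}. \tag{11}$$

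*The constants $D_j=\lim_M\|\boldsymbol z_{j+1}-\boldsymbol z_j\|^2$ tend to zero as $j\to\infty$.*

**Proof** Take $\boldsymbol z_1$ independent of $U$. We reveal $U$ gradually, keeping a list of pairs $(\boldsymbol b_i,U\boldsymbol b_i)$ that is initially empty. We maintain three properties.

1. Given the history, which includes all vectors constructed so far, $U$ is uniform among the orthogonal matrices that agree with the list.
2. The $\boldsymbol b_i$ have a constant nonsingular limiting Gram matrix.
3. Up to $\approx$, each $\boldsymbol b_i$ is a fixed linear combination of the vectors to which $U$ is applied in the relations (11) already established.

Suppose that $\boldsymbol h_n$ has just been constructed. Using the limiting Gram matrix, choose constants $k_j$ so that

$$\boldsymbol b=\psi(\boldsymbol h_n)-\sum_{j<n}k_j\psi(\boldsymbol h_j)$$

is asymptotically orthogonal to each $\psi(\boldsymbol h_j)$ with $j<n$. Let $s=\lim\|\boldsymbol b\|$. If $s=0$, put $\boldsymbol z_{n+1}=\sum_{j<n}k_j\boldsymbol z_{j+1}$ and reveal nothing.

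Suppose $s>0$, and let $E$ be the span of the $\boldsymbol b_i$. By (10) and properties 2 and 3, the component $\boldsymbol b_\perp$ of $\boldsymbol b$ orthogonal to $E$ satisfies $\boldsymbol b_\perp\approx\boldsymbol b$. Given the history, the direction of $U\boldsymbol b_\perp$ is uniform in $(UE)^\perp$. (If $\boldsymbol b_\perp=\boldsymbol 0$, draw this direction independently.)

Give this direction an independent $\chi_{M-\dim E}$ length, and add an independent standard Gaussian vector of $UE$. The result $\boldsymbol g$ is standard Gaussian and independent of the history. Since $\dim E$ is bounded, $U\boldsymbol b\approx s\boldsymbol g$. Put

$$\boldsymbol z_{n+1}=\sum_{j<n}k_j\boldsymbol z_{j+1}+s\boldsymbol g ,$$

append $(\boldsymbol b,U\boldsymbol b)$ to the list, and add it and the auxiliary variables to the history. The three properties are preserved.

In both cases $U\psi(\boldsymbol h_n)\approx\boldsymbol z_{n+1}$. The elements of $\boldsymbol z_{n+1}$ have unit variance because $\|\psi(\boldsymbol h_n)\|\to1$. The construction of $\boldsymbol h_n$ from $\phi(\boldsymbol z_n)$ is the same, with $U'$ in place of $U$ and the two families exchanged. This proves (11).

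For the last claim, let $\Delta$ denote the difference between steps $j+1$ and $j$. By (6) and (9),

$$\langle\Delta\psi+\beta\Delta\boldsymbol h,\ \Delta\psi-\gamma\Delta\boldsymbol h\rangle\le0.$$

Using (10), (11) and then (3), we obtain

$$D_{j+1}\le\beta\gamma\lim\|\Delta\phi\|^2=D_j-\mathrm E\big[(X(g)-X(\tilde g))(Y(g)-Y(\tilde g))\big],$$

where $g,\tilde g$ are jointly Gaussian standard normal variables with $\mathrm E(g-\tilde g)^2=D_j$. The last expectation is continuous in $D_j$. It is positive when $D_j>0$, because $X$ and $Y$ are strictly increasing. Hence $D_j$ decreases to zero. $\square$

### 4.4. Length and Direction of the Nearest Point

**Lemma 4** *If $(a,t)$ is admissible, then in probability*

$$\|\boldsymbol u\|^2\to t^2(1+\beta^2),\qquad \langle U\boldsymbol e,\boldsymbol u\rangle\ge t^2(1-\beta\gamma)-o(1).$$

**Proof** It suffices to prove this along a further subsequence of any subsequence, so we may use Lemma 3. Put

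$$\boldsymbol x=\Pi(\sigma\boldsymbol h_n),\qquad \hat{\boldsymbol u}=tX(\boldsymbol z_n).$$

For fixed $n$, relations (3), (9) and (11) show that both $U\boldsymbol x-\hat{\boldsymbol u}$ and $U(\boldsymbol x-\sigma\boldsymbol h_n)-tY(\boldsymbol z_n)$ are $\approx t(\boldsymbol z_{n+1}-\boldsymbol z_n)$. Since $D_n\to0$, we can let $n=n(M)$ grow slowly enough that

$$U\boldsymbol x\approx\hat{\boldsymbol u},\qquad \mu U(\boldsymbol x-\sigma\boldsymbol h_n)\approx J_r(\hat{\boldsymbol u}), \tag{12}$$

where $\mu>0$ is the constant with $J_r(tX)=\mu tY$. Each of $\boldsymbol h_n$ and $\boldsymbol z_n$ is still a standard Gaussian vector.

The optimality of $\boldsymbol u$ gives $\langle J_r(\boldsymbol u),U\boldsymbol x-\boldsymbol u\rangle\ge0$. Together with (5), this implies

$$\big\langle J_r(\boldsymbol u)-\mu U(\boldsymbol x-\sigma\boldsymbol h_n),\ \boldsymbol u-U\boldsymbol x\big\rangle\le0 .$$

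By Lemma 1 and the polynomial growth of $X$, the normalized norms of $\boldsymbol u$, $\hat{\boldsymbol u}$, $J_r(\boldsymbol u)$ and $J_r(\hat{\boldsymbol u})$ are bounded in probability. Thus (12) and the monotonicity of $J_r$ give

$$\langle J_r(\boldsymbol u)-J_r(\hat{\boldsymbol u}),\ \boldsymbol u-\hat{\boldsymbol u}\rangle\to0. \tag{13}$$

For every $\epsilon>0$ there is $L_\epsilon$ such that, for all real $s,\hat s$,

$$(s-\hat s)^2\le\epsilon(1+s^4+\hat s^4)+L_\epsilon(J_r(s)-J_r(\hat s))(s-\hat s).$$

Indeed, the first term suffices outside a compact set that misses the diagonal, and on that set the last product has a positive minimum. Average this inequality over the elements. The averaged fourth powers have bounded expectations, again by Lemma 1. Since $\epsilon$ is arbitrary, (13) gives $\boldsymbol u\approx\hat{\boldsymbol u}\approx U\boldsymbol x$.

By (8) and the Poincaré inequality, $\|\boldsymbol x\|^2\to t^2(1+\beta^2)$ and $\langle\boldsymbol h_n,\boldsymbol x\rangle\to t\beta$. Also $\langle\boldsymbol h_n,\boldsymbol e\rangle\to0$, because $\boldsymbol e$ is deterministic. Applying (5) at the point $\boldsymbol e\in P$ and using $\sigma=t(\beta+\gamma)$, we obtain

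$$\langle\boldsymbol e,\boldsymbol x\rangle\ge\|\boldsymbol x\|^2-\sigma\langle\boldsymbol h_n,\boldsymbol x\rangle+\sigma\langle\boldsymbol h_n,\boldsymbol e\rangle\to t^2(1-\beta\gamma).\qquad\square$$

## 5. LOWER BOUNDS AND WORST EXAMPLES

Let $\omega_r(P)$ be the angle between the points of $UP$ nearest the origin in the 2-norm and in the $r$-norm.

**Theorem 1** *Fix $r\in(1,\infty)$ with $r\ne2$, and let $P$ range over the nonempty closed convex subsets of $\mathbb R^M$ that miss the origin.*

*(a) For every $\epsilon>0$,*

$$\lim_{M\to\infty}\ \sup_P\ \Pr\big(\cos\omega_r(P)<c_r-\epsilon\big)=0 .$$

*(b) If the $P$ are affine spaces whose codimension divided by $M$ tends to $a\in[0,1]$, then $\cos\omega_r(P)\to\sqrt{R_r(a)}$ in probability.*

*(c) For every $\ell\ge\max(r,2)$ there is $L_{r,\ell}$ such that $\Pr(\cos\omega_r(P)<s)\le L_{r,\ell}\,s^\ell$ for all $M$, $P$ and $s>0$.*

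Parts (a) and (b) say that affine spaces are asymptotically the worst convex sets. Part (c) shows that near-orthogonality is unlikely in every dimension.

**Proof** As in [3], convexity gives $\langle U\boldsymbol e,\boldsymbol u\rangle\ge\|\boldsymbol e\|^2=1$. The cosine is therefore positive, and

$$\cos^2\omega_r(P)=\frac{\langle U\boldsymbol e,\boldsymbol u\rangle^2}{\|\boldsymbol u\|^2}\ge\frac{\langle U\boldsymbol e,\boldsymbol u\rangle}{\|\boldsymbol u\|^2}\ge\frac1{\|\boldsymbol u\|^2}. \tag{14}$$

If (a) failed, there would be a sequence of sets on which the probability stays away from zero. By Lemma 2, a subsequence has an admissible pair. By Lemma 4 and (14), on this subsequence $\cos^2\omega_r(P)\ge R_r(a)-o(1)\ge c_r^2-o(1)$, a contradiction.

For (b), write $P=\boldsymbol e+V$ with $V\perp\boldsymbol e$. Then $\Pi(\sigma\boldsymbol h)$ is the sum of $\boldsymbol e$ and the projection of $\sigma\boldsymbol h$ onto $V$. The two expectations in (8) tend to

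$$\sigma(1-a)=t\beta,\qquad 1+\sigma^2(1-a)=1+t^2\beta(\beta+\gamma).$$

Hence $(a,t)$ is admissible for $t^2=1/(1-\beta\gamma)$. Here $\langle U\boldsymbol e,\boldsymbol u\rangle=1$, so (14) holds with equality, and Lemma 4 gives the limit.

For (c), use (14), Markov's inequality and $\mathrm E\|\boldsymbol u\|^\ell\le\mathrm E|u_1|^\ell$, and apply Lemma 1. $\square$

We can now state the improvement of (1).

**Theorem 2** *Fix $p\in(1,\infty)$ with $p\neq2$, and $\epsilon>0$. After a uniformly random rotation of the examples,*

$$\cos\theta\ge c_p-\epsilon,\qquad \cos\eta\ge c_q-\epsilon$$

*with probability tending to one as $M\to\infty$. The convergence is uniform over $N$, $C$ and all training sets fixed before the rotation with $\boldsymbol 0\notin K$.*

**Proof** Apply Theorem 1(a) to $K$ with $r=p$, and to $K^*$ with $r=q$. $\square$

By conditioning, the theorem also applies to any random training set independent of $U$. In particular, no rotation is needed if the law of the training set is already orthogonally invariant. One such case is standard Gaussian inputs labeled by a uniformly random true parameter.

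Neither constant in Theorem 2 can be increased, as the following examples show.

**Theorem 3** *Fix $p\in(1,\infty)$ with $p\ne2$. Let $1\le N\le M$, with $M\to\infty$ and $N/M\to a\in[0,1]$. There are linearly separable sets of $N$ examples for which, with hard margins and after the random rotation,*

$$\cos^2\theta\to R_p(1-a),\qquad \cos^2\eta\to R_q(a)$$

*in probability.*

Choosing $a$ to attain the relevant minimum in (4) gives $c_p$ or $c_q$.

**Proof** Take $\boldsymbol e\ne\boldsymbol 0$ and a subspace $V\perp\boldsymbol e$ of dimension $N-1$. Let the examples be the vertices of a simplex $K\subset\boldsymbol e+V$ that contains every point of $\boldsymbol e+V$ of 2-norm at most $\sqrt M\|\boldsymbol e\|_2$. The parameter $\boldsymbol e$ separates them.

The point of least $p$-norm in $U(\boldsymbol e+V)$ has $p$-norm at most $\|U\boldsymbol e\|_p$. Its 2-norm is therefore at most $M^{|1/2-1/p|}\|\boldsymbol e\|_2$, so it lies in $UK$ and equals $\boldsymbol v_p$. Since $\boldsymbol e+V$ has codimension $M-N+1$, Theorem 1(b) gives the limit for $\theta$.

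Optimality in this affine space also gives $J_p(\boldsymbol v_p)\perp UV$. Hence $\boldsymbol w_p\in UP$, where

$$P=\{\boldsymbol w\mid\boldsymbol w'\boldsymbol e=1,\ \boldsymbol w\perp V\}\subset K^* .$$

As $\boldsymbol w_p$ has the least $q$-norm in $UK^*$, it has the least $q$-norm in $UP$. Likewise, $\boldsymbol w_2$ has the least 2-norm in $UP$. The codimension of $P$ is $N$, so Theorem 1(b) gives the limit for $\eta$. $\square$

## 6. VALUES OF THE CONSTANTS

**Theorem 4** *If $1<r<2$, then $c_r=\kappa_{r^*}$. If $2<r<\infty$, then $\sqrt{2/\pi}\le c_r\le\kappa_{r^*}$, and $c_r\to\sqrt{2/\pi}$ as $r\to\infty$.*

For $p>2$, the worst training set for $\eta$ therefore consists of a single example. For instance, when $p=4$, the bound $M^{-1/4}$ in (1) becomes $\sqrt{3/5}$.

On a spherically symmetric test input, the two classifiers disagree with probability $\eta/\pi$. For each fixed $p<2$, this is asymptotically below $0.206$ for all training sets covered by Theorem 2.

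**Proof** We have $c_r^2\le R_r(0)=\kappa_{r^*}^2$, and $\kappa_{r^*}\to m_1=\sqrt{2/\pi}$ as $r\to\infty$. By continuity, it remains to bound $R_r(a)$ from below for $0<a<1$.

Let $Q(x)=\Pr(|g|>x)$, and let

$$\Lambda(x)=-\frac{Q(x)}{Q'(x)}=\int_0^\infty e^{-xs-s^2/2}\,ds$$

be the Mills ratio, which is decreasing and convex. In this proof, primes denote derivatives.

*The case $r<2$.* Put $k=r^*-1>1$ and $Z=|g-S(g)|$. Then $|Y(g)|$ and $|X(g)|$ are multiples of $Z$ and $Z^k$, respectively. By (3),

$$R_r(a)\ge\frac{(1-\beta\gamma)^2}{(1+\beta^2)(1+\gamma^2)}=\frac{(\mathrm EZ^{k+1})^2}{\mathrm EZ^{2k}\,\mathrm EZ^2}. \tag{15}$$

We bound this ratio by counting sign changes, a classical method for moment inequalities [17].

We have $\Pr(Z>x)=Q(G(x))$, where $G(x)=x+(x/\lambda)^k$. Choose $A,B>0$ so that $\mathrm EZ^j=AB^{-j}m_j$ for $j=2$ and $j=2k$. Then $F(x)=Q(G(x))-AQ(Bx)$ satisfies

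$$\int_0^\infty xF(x)\,dx=\int_0^\infty x^{2k-1}F(x)\,dx=0. \tag{16}$$

We claim that $\{x>0\mid F(x)>0\}$ is an interval. On the half-line where $AQ(y)<1$, define $T(y)$ by $Q(T(y))=AQ(y)$. Then $F(x)>0$ exactly when $T(Bx)$ is defined and exceeds $G(x)$. Differentiation gives

$$T'=\frac{\Lambda(T)}{\Lambda(y)},\qquad T''=\frac{\Lambda(T)\,(\Lambda'(T)-\Lambda'(y))}{\Lambda(y)^2}.$$

If $A\le1$, then $T\ge y$ and $T'\le1$, so $T(y)/y$ is nonincreasing, whereas $G(x)/x$ is increasing. If $A>1$, then $T<y$, so $T$ is concave, whereas $G$ is convex. The claim follows in both cases.

If $F$ changes sign at most once, some nonzero combination of $x$ and $x^{2k-1}$ has a nonnegative product with $F$, and (16) forces $F\equiv0$. Otherwise the interval is $(x_1,x_2)$ with $0<x_1<x_2<\infty$, and

$$x\,(x^{k-1}-x_1^{k-1})(x_2^{k-1}-x^{k-1})\,F(x)\ge0 .$$

Integrating and using (16), we get $\int_0^\infty x^kF(x)\,dx\ge0$. In either case $\mathrm EZ^{k+1}\ge AB^{-k-1}m_{k+1}$. Thus (15) is at least $m_{k+1}^2/m_{2k}=\kappa_{r^*}^2$.

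*The case $r>2$.* By (4),

$$R_r(a)=\frac{a\,(a-\mathrm ES(g)^2)}{(1-a)\,\mathrm ES(g)^2}, \tag{17}$$

which decreases in $\mathrm ES(g)^2$ for fixed $a$. Choose $b>0$ with $\Pr(|g|<b)=a$, and let $\bar S(z)$ be $z$ clipped to $[-b,b]$. Gaussian integration by parts gives $\mathrm E[g\bar S(g)]=a$.

On $z>0$, the difference $\bar S-S$ is positive up to $b$ and strictly decreasing afterwards. It changes sign once, say at $z_0$. The function $I(z)=(\bar S(z)+S(z))/z$ is nonincreasing, since $z/S=1+\lambda S^{r-2}$. As $\mathrm E[g(\bar S-S)(g)]=0$,

$$\mathrm E\bar S(g)^2-\mathrm ES(g)^2=\mathrm E\big[g\,(\bar S-S)(g)\,\big(I(|g|)-I(z_0)\big)\big]\ge0 .$$

Moreover,

$$a-\mathrm E\bar S(g)^2=b\,\mathrm E(|g|-b)_+=(1-a)\,b\,(1/\Lambda(b)-b).$$

Substitution in (17) yields

$$\frac1{R_r(a)}\le\frac1{b\,(1/\Lambda(b)-b)}+1-\frac1a. \tag{18}$$

Boyd's inequality ([18]; see also [19, Theorem 10]) states that, for $b>0$,

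$$\Lambda(b)<\frac{\pi}{2b+\sqrt{(\pi-2)^2b^2+2\pi}}.$$

With $\tau=\pi/2-1$, it rearranges to

$$\frac1{b\,(1/\Lambda(b)-b)}<\tau+\sqrt{\tau^2+\frac\pi{2b^2}}. \tag{19}$$

Next, the square $[-b,b]^2$ has no more Gaussian measure than the centered disk of the same area. This is Pólya's inequality $a^2\le1-e^{-2b^2/\pi}$ [20]. Since $1/(1-e^{-x})\ge1/x+1/2$ for $x>0$, and $\tau^2<1/2$,

$$\frac1{a^2}\ge\frac\pi{2b^2}+\frac12>\frac\pi{2b^2}+\tau^2. \tag{20}$$

Combining (18)–(20) gives $1/R_r(a)<1+\tau=\pi/2$. $\square$

## 7. CONCLUSIONS

The dependence on the dimension in the bounds of Ikeda and Murata comes from the alignment of the examples with the coordinate axes. For fixed $1<p<\infty$, one random rotation replaces both bounds by constants, with probability tending to one and uniformly over training sets whose (reduced) convex hull misses the origin. The constants are optimal, because affine spaces are asymptotically the worst convex sets and simplices of examples realize them.

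Two questions remain. For $r>2$, formula (4) gives the optimal constant, but we have not proved that its minimum is attained at $a=0$. Also, our arguments keep $p$ fixed in $(1,\infty)$. They do not cover the linear program at $p=1$, for which Theorem 4 suggests the constant $\sqrt{2/\pi}$.
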